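# Technical Note—On the Minimax Optimality of Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth, strongly convex function of $d$ variables from $n$ noisy measurements when each third-order partial derivative is bounded. We show that the smallest worst-case mean squared error over all algorithms is of order $\min\{1,(d^2/n)^{3/5},d^{5/3}n^{-2/3}\}$. Suitably tuned simultaneous perturbation stochastic approximation attains this order for all $d$ and $n$, as does the Gaussian random direction method. The Kiefer–Wolfowitz algorithm, and every other method built on coordinate differences, is suboptimal throughout $d^2\ll n\ll d^7$. These results determine the factor, between $1$ and $d$, by which randomization reduces the number of measurements. We also find the minimax rate for every higher order of smoothness.

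**Keywords:** stochastic approximation • minimax rate • finite-time analysis • finite differences • random directions • simultaneous perturbation

## 1. Introduction

Gradient-based search on a noisy black-box function can perturb one coordinate at a time, as in the algorithm of Kiefer and Wolfowitz (1952) (KW), or all coordinates at once, as in the simultaneous perturbation stochastic approximation (SPSA) of Spall (1992). Spall's asymptotic analysis points to a saving of up to a factor of the dimension $d$, whereas Berahas et al. (2022) and Scheinberg (2022) question whether randomization helps at all. Hu and Fu (2024) compared the two approaches for strongly convex functions with a bounded Hessian and a bound on each entry of the third-derivative tensor. From the leading terms of their error bounds, they concluded that random directions cannot improve on optimally tuned KW. Because that comparison is between upper bounds, it does not show which method has the smaller worst-case error, or whether some other algorithm is better than both.

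In this note we answer both questions. With $n$ measurements and all other problem constants fixed, the minimax mean squared error on their class is of order

$$\min\Big\{1,\ \Big(\frac{d^2}{n}\Big)^{3/5},\ \frac{d^{5/3}}{n^{2/3}}\Big\},\tag{1}$$

and SPSA attains it. The best error available from coordinate differences is (1) with the middle term removed. Thus, up to constants, the conclusion of Hu and Fu holds against all algorithms once $n$ reaches order $d^7$, and it fails for $d^2\ll n\ll d^7$. The exponent $3/5$ comes from a dimension-free bound on the error of randomized differences (Proposition 1) that a Taylor expansion at the current iterate does not reveal.

Sharp rates are known for other function classes. With only a bounded Hessian, the rate is $d/\sqrt n$ (Shamir 2013, Akhavan et al. 2020). With the third derivative bounded in operator norm, it is $(d^2/n)^{2/3}$ (Akhavan et al. 2024, Loginov et al. 2026, Zhang et al. 2026), and in Frobenius norm it is $dn^{-2/3}$ (Yu et al. 2024, Loginov et al. 2026). An entrywise bound allows both norms to be of order $d^{3/2}$. For $n\ge d^2$, these results and the KW bound therefore place the minimax error of our class only between $(d^2/n)^{2/3}$ and $\min\{d/\sqrt n,d^{5/3}n^{-2/3}\}$. Formula (1) improves both ends. For the related problem of estimating a single gradient, Lam et al. (2020) show that central differences are minimax up to a factor polynomial in $d$.

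Section 2 gives the assumptions, and Section 3 states the main result and proves its lower bound. Section 4 analyzes and compares the individual algorithms, and Section 5 offers closing remarks.

## 2. Problem Setting

We wish to minimize $F:\mathbb R^d\to\mathbb R$. Write $G=\nabla F$ and $H=\nabla^2F$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|f\|_\infty=\sup_x\|f(x)\|$. Fix an integer $p\ge3$ and positive constants $L,M,m,R,\sigma$ with $\kappa:=M/m\ge2$.

**Assumption A1 (Differentiability).** *$F$ has continuous derivatives up to order $p$, and each partial derivative of order $p$ is at most $L$ in absolute value on $\mathbb R^d$.*

**Assumption A2 (Lipschitz Smoothness).** *$\|H(x)\|\le M$ for all $x$.*

**Assumption A3 (Strong Convexity).** *$H(x)\succeq mI$ for all $x$, and the minimizer $\theta^*$ lies in $\Theta=\{x:\|x\|\le R\}$.*

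Let $\mathcal C$ be the class of such functions. The case $p=3$ corresponds to the unconstrained setting of Hu and Fu (2024, section 4).

A measurement at $x\in\mathbb R^d$ returns $y(x)=F(x)+\varepsilon$. An algorithm chooses $n$ measurement points, adaptively and possibly at random, and returns a point $\hat\theta$. With independent $N(0,\sigma^2)$ noise, the minimax error is

$$\mathcal R(n,d)=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal C}E\|\hat\theta-\theta^*\|^2 .$$

Our upper bounds do not require Gaussian noise. It suffices that each noise term have mean zero and variance at most $\sigma^2$, given the earlier iterations and the current random direction. Because $F(x)-F(\theta^*)$ lies between $m\|x-\theta^*\|^2/2$ and $M\|x-\theta^*\|^2/2$, all results carry over to the optimality gap.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $p$. Let $v_n=\sigma^2d^2/n$, and define

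$$B_M(r)=\min\{M^2r^2,\ MLr^p,\ dL^2r^{2p-2}\}.$$

Let $r_M(n)$ be the positive solution of $r^2B_M(r)=v_n$. The rate of interest is

$$\Psi_M(n):=B_M(r_M(n))=\frac{v_n}{r_M(n)^2}=\min\Big\{Mv_n^{\frac12},\ (ML)^{\frac2{p+2}}v_n^{\frac p{p+2}},\ (dL^2)^{\frac1p}v_n^{\frac{p-1}p}\Big\}.\tag{2}$$

The quantities $B_m$, $r_m$, and $\Psi_m$ are defined with $m$ in place of $M$. Note that $\Psi_m\le\Psi_M\le\kappa\Psi_m$.

## 3. Minimax Convergence Rate for General Search Algorithms

All of our upper bounds concern the projected recursion

$$\theta_{k+1}=\Pi_\Theta(\theta_k-a_kg_k),\qquad\theta_1=0,\tag{3}$$

where $g_k$ estimates $G(\theta_k)$. For $p=3$, we use

$$g_k=\frac{y(\theta_k+cu_k)-y(\theta_k-cu_k)}{2c}\,u_k .\tag{4}$$

The components of $u_k$ are independent and either symmetric Bernoulli (SPSA) or standard normal (the random direction method; see Nesterov and Spokoiny 2017). For $p\ge4$, we use the combination (14) of $p$ such differences. Let $\nu$ be the number of differences per iteration, so $\nu=1$ if $p=3$ and $\nu=p$ otherwise.

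**Theorem 1 (Minimax Rate).**

*(a) For all $n,d\ge1$, $\ \mathcal R(n,d)\gtrsim\min\{R^2,\Psi_m(n)/m^2\}$.*

*(b) Suppose $K=\lfloor n/(2\nu)\rfloor\ge1$. Let $c=r_M(n)/\sqrt d$, $k_0=48\kappa d$, and*

$$a_k=\frac{2}{m\,[k_0+(k-\lfloor K/2\rfloor)^+]}.\tag{5}$$

*Then for every $F\in\mathcal C$, the iterates (3) satisfy*

$$E\|\theta_{K+1}-\theta^*\|^2\lesssim R^2e^{-(K-1)/k_0}+\Psi_M(n)/m^2 .$$

**Proof.** For part (a), we use a standard adaptive form of Assouad's lemma (cf. Tsybakov 2009, Shamir 2013), proved in the appendix. For $\omega\in\{-1,1\}^d$, let $\omega^i$ denote $\omega$ with its $i$th sign reversed.

**Lemma 1.** *Suppose that under hypothesis $\omega$, each of $n$ adaptive queries $q$ returns $\mu_\omega(q)$ plus independent $N(0,\sigma^2)$ noise, and that*

$$\sum_{i=1}^d(\mu_\omega(q)-\mu_{\omega^i}(q))^2\le\frac{v_n}{4d}\quad\text{for all }\omega,q.$$

*Then for any $\tau>0$ and any output $\hat\theta$, $\ \max_\omega E_\omega\|\hat\theta-\tau\omega\|^2\ge3d\tau^2/8$.*

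Zhang et al. (2026) apply this type of argument to a linear function multiplied by a radial cutoff. We also use a radial window, but we replace the linear function by a sinusoid whose amplitude and slope are chosen separately.

Let $Z\sim N(0,I)$, $\Gamma=E(1+|Z_1|)^p\ge4$, and $r=r_m(n)$. Set

$$A=\min\Big\{\frac{mr^2}4,\frac{Lr^p}\Gamma\Big\},\qquad S=\min\Big\{\frac{mA}4,\frac{dA^2}{r^2},m^2R^2\Big\},\qquad\lambda=\sqrt{S/d}.$$

Substituting $A$ into $S$ gives

$$\min\{B_m(r)/\Gamma^2,\ m^2R^2\}\le S\le B_m(r)/16.\tag{6}$$

Define $F_\omega(x)=\frac{3m}4\|x\|^2-f_\omega(x)$, where

$$f_\omega(x)=A\sin\Big(\frac{\lambda\,\omega^Tx}{A}\Big)e^{-\|x\|^2/(2r^2)}=A\,E\sin\Big(\Big(\frac{\lambda\omega}A+\frac Zr\Big)^Tx\Big).$$

Differentiating the last expression shows that for any unit vector $z$,

$$|z^T\nabla^2f_\omega\,z|\le A\,E\Big(\frac{\lambda\,\omega^Tz}A+\frac{Z^Tz}r\Big)^2\le\frac SA+\frac A{r^2}\le\frac m2 .$$

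Hence $mI\preceq\nabla^2F_\omega\preceq2mI$. By Hölder's inequality and $\lambda\le A/r$, every partial derivative of order $p$ is bounded by

$$A\,E(\lambda/A+|Z_1|/r)^p\le A\Gamma/r^p\le L .$$

On the line spanned by $\omega$, the gradient of $F_\omega$ is parallel to $\omega$, and $F_\omega(\tau\omega)$ does not depend on $\omega$. The minimizer is therefore $\tau\omega$, with the same $\tau$ for all $\omega$. Because $\nabla F_\omega(0)=-\lambda\omega$, the Hessian bounds give $\lambda/(2m)\le\tau\le\lambda/m$. In particular, $\|\tau\omega\|^2\le S/m^2\le R^2$, so $F_\omega\in\mathcal C$.

The sine is 1-Lipschitz, so (6) implies that for every $x$,

$$\sum_i(F_\omega(x)-F_{\omega^i}(x))^2\le4\lambda^2\|x\|^2e^{-\|x\|^2/r^2}\le\frac{4Sr^2}d\le\frac{v_n}{4d}.$$

Lemma 1 yields $\mathcal R(n,d)\ge3S/(32m^2)$, and part (a) follows from (6).

For part (b), we need a bias–variance bound for (3), analogous to theorem 1 of Hu and Fu (2024) but with no remainder terms. The two-phase step-size follows Stich (2019), and the proof is in the appendix. Let $\mathcal F_k$ be the history before iteration $k$.

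**Lemma 2.** *Let A2 and A3 hold. Suppose that for some $\beta,W\ge0$ and $D\ge1$, and all $k$,*

$$\|E[g_k|\mathcal F_k]-G(\theta_k)\|^2\le\beta,\qquad E[\|g_k\|^2|\mathcal F_k]\le D(\|G(\theta_k)\|^2+\beta)+W.\tag{7}$$

*Then the step-sizes (5) with $k_0=4\kappa D$ give*

$$E\|\theta_{K+1}-\theta^*\|^2\le R^2e^{-(K-1)/k_0}+\frac{3\beta}{m^2}+\frac{8W}{m^2K}.$$

Propositions 1 and 2 below show that, with $r=c\sqrt d$, the estimators (4) and (14) satisfy (7) with

$$\beta\lesssim B_M(r),\qquad D=12d,\qquad W\lesssim\sigma^2d^2/r^2.\tag{8}$$

Here $r=r_M(n)$ and $K\ge n/(4\nu)$. By (2), both $\beta$ and $W/K$ are then $\lesssim\Psi_M(n)$, which proves part (b). □

**Corollary 1 (Dependence on Dimension and Budget).** *Fix $p,L,M,m,R,\sigma$. Uniformly over $n,d\ge1$, the error $\mathcal R(n,d)$ is within constant factors of*

$$\min\Big\{1,\ \Big(\frac{d^2}n\Big)^{\frac p{p+2}},\ d^{\frac1p}\Big(\frac{d^2}n\Big)^{\frac{p-1}p}\Big\}.$$

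**Proof.** If $n\le4pd^2$, this expression and the lower bound of Theorem 1 are both of constant order, and every point of $\Theta$ has squared error at most $4R^2$. If $n>4pd^2$, the first term of (2) is at least a constant times the second. Moreover, $e^{-(K-1)/k_0}\le k_0/(K-1)=O(d/n)$, which is dominated by the stated rate. □

## 4. Finite-Difference-Based Algorithms

We first determine what coordinate differences can achieve and then establish (8).

### 4.1. KW Algorithm

Call an algorithm a *coordinate method* if it can be implemented with $n$ adaptive queries $(x,i,s)$, each of which returns $F(x+se_i)-F(x)+\varepsilon$. Here $e_i$ is the $i$th unit vector. A KW difference is the difference of two such queries. The class thus contains KW with arbitrary data-driven step- and perturbation-sizes, along with its averaged, one-sided, random-coordinate, and higher-order variants. Define

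$$B^{\rm co}_M(h)=d\min\{M^2h^2,L^2h^{2p-2}\},\qquad\Psi^{\rm co}_M(n)=\min\Big\{M(dv_n)^{\frac12},\ (dL^2)^{\frac1p}v_n^{\frac{p-1}p}\Big\}.$$

If $h_M$ solves $h^2B_M^{\rm co}(h)=v_n$, then $\Psi_M^{\rm co}(n)=B_M^{\rm co}(h_M)$.

**Theorem 2 (Coordinate Methods).** *Under Gaussian noise, every coordinate method satisfies*

$$\sup_{F\in\mathcal C}E\|\hat\theta-\theta^*\|^2\gtrsim\min\{R^2,\Psi^{\rm co}_m(n)/m^2\}.$$

*For $p=3$, KW with $K=\lfloor n/(2d)\rfloor\ge1$ iterations, perturbation-size $h_M$, and step-sizes (5) with $k_0=8\kappa$ has mean squared error at most $R^2e^{-(K-1)/k_0}+35\Psi_M^{\rm co}(n)/m^2$.*

**Proof.** Let $h=h_m$, $S=\min\{B_m^{\rm co}(h)/64,m^2R^2\}$, and $\lambda=\sqrt{S/d}$. Consider

$$F_\omega(x)=\frac{3m}4\|x\|^2-\lambda h\sum_i\omega_i\sin(x_i/h).$$

Because $\lambda\le\min\{mh,Lh^{p-1}\}/8$, Assumption A1 holds and $mI\preceq\nabla^2F_\omega\preceq2mI$. By separability, the minimizer is $\tau\omega$ with a common $\tau\in[\lambda/(2m),\lambda/m]$, so $F_\omega\in\mathcal C$. The mean response to $(x,i,s)$ depends on $\omega$ only through $\omega_i$, and reversing that sign changes it by at most $4\lambda h$. Since $16\lambda^2h^2\le v_n/(4d)$, Lemma 1 gives the lower bound.

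For $p=3$, a central difference with perturbation-size $c=h_M$ has bias at most $\min\{Mc/2,Lc^2/6\}$. Hence (7) holds with $\beta=B_M^{\rm co}(c)$, $D=2$, and $W=d\sigma^2/c^2$. As $W/K\le4v_n/c^2=4\beta$, the upper bound follows from Lemma 2. □

### 4.2. SPSA and the Random Direction Algorithm

We begin with three classical facts. See O'Donnell (2014) for the last two.

First, Landau's (1913) inequality states that a twice continuously differentiable $f:\mathbb R^d\to\mathbb R$ satisfies

$$\|\nabla f\|_\infty^2\le2\|f\|_\infty\|\nabla^2f\|_\infty.\tag{9}$$

Indeed, a central difference bounds each directional derivative by $\|f\|_\infty/h+h\|\nabla^2f\|_\infty/2$ for every $h>0$.

Second, if $u$ is standard normal, let $\delta_i=\partial_i$. If $u$ is Bernoulli, let $\delta_if(u)$ be half the difference between the values of $f$ at $u_i=1$ and at $u_i=-1$. In either case, we have integration by parts and the Poincaré inequality:

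$$E[u_if(u)]=E[\delta_if(u)],\qquad\operatorname{Var}f(u)\le\sum_iE(\delta_if(u))^2.\tag{10}$$

Third, let $P_sw(x)=Ew(x+\sqrt sZ)$, so that $P_sP_t=P_{s+t}$. For a fixed $\theta$, let $\pi_q^tw$ be the degree-$q$ part of the Hermite expansion of $u\mapsto w(\theta+\sqrt t\,u)$. Mehler's formula states that

$$\pi_q^t(P_sw)=\Big(\frac t{t+s}\Big)^{q/2}\pi_q^{t+s}w.\tag{11}$$

All functions below have at most polynomial growth, as do the derivatives we use. This justifies these identities and differentiation under the expectation.

The estimators we study have the form $\Phi(u)u$ plus measurement noise, where $\Phi$ is odd. Write $\delta\Phi=(\delta_1\Phi,\dots,\delta_d\Phi)^T$. The Poincaré inequality is used for a similar purpose by Akhavan et al. (2024).

**Lemma 3.** *If $\Phi$ is odd and $E\|\delta\Phi(u)-G(\theta)\|^2\le\beta$, then*

$$\|E[\Phi u]-G(\theta)\|^2\le\beta,\qquad E\|\Phi u\|^2\le12d(\|G(\theta)\|^2+\beta).$$

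**Proof.** By (10), $E[\Phi u]=E[\delta\Phi]$, which gives the first claim, and $E\Phi^2\le E\|\delta\Phi\|^2$. For Bernoulli $u$, $E\|\Phi u\|^2=dE\Phi^2$. For normal $u$, integration by parts gives

$$E\|\Phi u\|^2=dE\Phi^2+2E[\Phi\,u^T\nabla\Phi]\le dE\Phi^2+\tfrac12E\|\Phi u\|^2+2E\|\nabla\Phi\|^2 .$$

In both cases $E\|\Phi u\|^2\le6d\,E\|\delta\Phi\|^2$, and the second claim follows. □

**Proposition 1.** *Let A1 and A2 hold with $p=3$. For Bernoulli or normal $u$, all $\theta$, and all $c>0$, with $r=c\sqrt d$,*

$$E\Big\|\frac{G(\theta+cu)+G(\theta-cu)}2-G(\theta)\Big\|^2\lesssim\min\{M^2r^2,\ MLr^3,\ dL^2r^4\}.\tag{12}$$

*Consequently, the estimator (4) satisfies (7) with the parameters (8).*

**Proof.** Let $\Phi(u)=[F(\theta+cu)-F(\theta-cu)]/(2c)$. The left side of (12) is $E\|\nabla\Phi(u)-G(\theta)\|^2$, which is at most $M^2r^2$ by A2. Step 1 proves the third bound in (12), and Steps 2 and 3 together prove the second.

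*Step 1: The bound $dL^2r^4$.* The function $\psi=\partial_i\Phi$ is even, $\psi(0)=G_i(\theta)$, and its second partial derivatives are bounded by $Lc^2$. Replacing the coordinates of $0$ by those of $u$ one at a time gives $|E\psi-\psi(0)|\le dLc^2/2$. Each $\delta_j\psi$ is odd and so has mean zero. Applying (10) twice,

$$\operatorname{Var}\psi\le\sum_{j,l}E(\delta_l\delta_j\psi)^2\le d^2L^2c^4.$$

Summing over $i$ bounds the left side of (12) by $\frac54dL^2r^4$.

*Step 2: A dimension-free bound on the mean.* Let $F_c(x)=EF(x+cu)$, so that $E\nabla\Phi=\nabla F_c(\theta)$. We claim that

$$\|\nabla F_c-G\|_\infty\le9\sqrt{MLr^3}.\tag{13}$$

The idea is to compare $F_c-F$ with coordinate second differences whose spacing is $r$ rather than $c$. We then double the spacing repeatedly, as in the inequality of Marchaud (1927). Define

$$\mathcal A_jf(x)=Ef(x+cu_je_j),\qquad\mathcal D_{j,h}f(x)=\frac{f(x+he_j)-2f(x)+f(x-he_j)}{h^2}.$$

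Let $Q_j=\mathcal A_1\cdots\mathcal A_{j-1}$, with $Q_1=I$. Each $Q_j$ commutes with differentiation and does not increase $\|\cdot\|_\infty$. We have $F_c-F=\sum_jQ_j(\mathcal A_j-I)F$, and we set

$$U_h=\frac{c^2}2\sum_jQ_j\mathcal D_{j,h}F .$$

By A2, $\|\nabla U_h\|_\infty\le Mr^2/h$ and $\|\nabla^2U_h\|_\infty\le2Mr^2/h^2$. Taylor's theorem along $e_j$, with $E|u_j|^3\le2$, gives

$$\Big\|(\mathcal A_j-I)F-\frac{c^2}2\partial_j^2F\Big\|_\infty\le\frac{Lc^3}3,\qquad\|\mathcal D_{j,h}F-\partial_j^2F\|_\infty\le\frac{Lh}3 .$$

Because $c\le r$, the function $F_c-F-U_r$ is bounded by $Lr^3/2$, and its Hessian is bounded by $4M$. Likewise, $U_h-U_{2h}$ is bounded by $Lr^2h/2$, and its Hessian by $4Mr^2/h^2$. Inequality (9) yields

$$\|\nabla(F_c-F-U_r)\|_\infty\le2\sqrt{MLr^3},\qquad\|\nabla(U_h-U_{2h})\|_\infty\le2\sqrt{MLr^4/h}.$$

Since $\nabla U_h\to0$ as $h\to\infty$, we may sum over $h=r,2r,4r,\dots$. This proves (13), because $2+2\sum_{j\ge0}2^{-j/2}<9$.

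*Step 3: A dimension-free bound on the fluctuation.* For a vector field $w$, let $w^e(u)=[w(\theta+cu)+w(\theta-cu)]/2$, and define the seminorm

$$N(w)=\big(E\|w^e(u)-Ew^e(u)\|^2\big)^{1/2}\le\|w\|_\infty.$$

We first show that $N(P_sw)\le(c^2/s)\|w\|_\infty$ for $s\ge c^2$. For normal $u$, this follows from (11), because $N$ involves only degrees $q\ge2$.

For Bernoulli $u$, let $Y=cu+\sqrt sZ$ with $Z$ independent of $u$, and put $\xi_i=E[u_i|Y]=\tanh(cY_i/s)$. The $\xi_i$ are independent and centered. Their common variance is

$$\rho^2=E[u_i\xi_i]=E\tanh(c^2/s+cZ_1/\sqrt s)\le c^2/s,$$

where the inequality holds because $\tanh$ is odd and 1-Lipschitz. The $u_i$ are conditionally independent given $Y$. Hence the Fourier–Walsh coefficient of $u\mapsto P_sw(\theta+cu)$ at a set $V\subseteq\{1,\dots,d\}$ is

$$\hat w_V=E\Big[w(\theta+Y)\prod_{i\in V}u_i\Big]=E\Big[w(\theta+Y)\prod_{i\in V}\xi_i\Big].$$

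The products $\prod_{i\in V}(\xi_i/\rho)$ are orthonormal, so Bessel's inequality gives $\sum_V\rho^{-2|V|}\|\hat w_V\|^2\le\|w\|_\infty^2$. Therefore

$$N(P_sw)^2\le\sum_{|V|\ge2}\|\hat w_V\|^2\le\rho^4\|w\|_\infty^2,$$

as required.

Now let $s_j=2^jc^2$ and write

$$G=(I-P_{s_0})G+\sum_{j=0}^{J-1}P_{s_j}(I-P_{s_j})G+P_{s_J}G .$$

The normal case of (13) gives $\|(I-P_{s_j})G\|_\infty\le9\cdot2^{3j/4}\sqrt{MLr^3}$.

The Jacobian $P_sH$ of $P_sG$ is $(M/\sqrt s)$-Lipschitz, because its derivative in a unit direction $z$ is $E[H(x+\sqrt sZ)Z^Tz]/\sqrt s$. Thus $\|(P_sG)^e(u)-P_sG(\theta)\|\le Mc^2\|u\|^2/(2\sqrt s)$, and $N(P_{s_J}G)\to0$ as $J\to\infty$. We conclude that

$$N(G)\le9\sqrt{MLr^3}\Big(1+\sum_{j\ge0}2^{-j/4}\Big)\le66\sqrt{MLr^3}.$$

The left side of (12) equals $\|\nabla F_c(\theta)-G(\theta)\|^2+N(G)^2$, so (12) is proved.

*Step 4: Verification of (8).* For normal $u$, $\delta\Phi=\nabla\Phi$. For Bernoulli $u$, $\delta_i\Phi$ is the average of $\partial_i\Phi$ over $u_i\in[-1,1]$. Because $|\partial_i^2\Phi|\le Mc$ and $|\partial_i^3\Phi|\le Lc^2$, this differs from the average over $u_i\in\{-1,1\}$ by at most $\min\{Mc,Lc^2\}$. The squares of these $d$ errors sum to at most $\min\{M^2r^2,L^2r^4\}\le B_M(r)$. In both cases, Jensen's inequality and (12) give

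$$E\|\delta\Phi-G(\theta)\|^2\le2E\|\nabla\Phi-G(\theta)\|^2+2B_M(r)\lesssim B_M(r).$$

Lemma 3 now applies. The measurement noise is conditionally centered and adds at most $d\sigma^2/c^2=\sigma^2d^2/r^2$ to the second moment. □

### 4.3. Higher-Order Random Direction Algorithm

For $p\ge4$, we combine several perturbation-sizes, a device that goes back to Fabian (1967); see also Polyak and Tsybakov (1990) and Zhang et al. (2026). With $u_k$ standard normal and $\gamma_j=(-1)^{j-1}\binom pj$, let

$$g_k=\sum_{j=1}^p\gamma_j\,\frac{y(\theta_k+\sqrt j\,cu_k)-y(\theta_k-\sqrt j\,cu_k)}{2\sqrt j\,c}\,u_k.\tag{14}$$

**Proposition 2.** *Under A1 and A2, the estimator (14) satisfies (7) with the parameters (8).*

**Proof.** Let $t=c^2$, $r=\sqrt{dt}$, and $\ell=\lceil p/2\rceil$.

*Step 1: Repeated Gaussian differences.* We claim that if $q\ge2$ and the partial derivatives of $f$ of order $q$ are continuous and bounded by $L'$, then

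$$\|(I-P_t)^{\lceil q/2\rceil}f\|_\infty\le L'r^q.\tag{15}$$

The heat equation gives $(P_t-I)f=\frac12\int_0^tP_s\Delta f\,ds$, where $\Delta$ is the Laplacian. This proves the case $q=2$. It also reduces $q\ge4$ to $q-2$, because the derivatives of $\Delta f$ of order $q-2$ are bounded by $dL'$.

For $q=3$, let $\Delta_r=\sum_j\mathcal D_{j,r}$. Then

$$\|\Delta f-\Delta_rf\|_\infty\le\frac{dL'r}3,\qquad\|\Delta\Delta_rf\|_\infty\le\sum_{i,j}\|\mathcal D_{j,r}\partial_i^2f\|_\infty\le\frac{2d^2L'}r .$$

Splitting $\Delta f=(\Delta f-\Delta_rf)+\Delta_rf$ gives

$$\|(P_t-I)\Delta f\|_\infty\le\tfrac23dL'r+td^2L'/r=\tfrac53dL'r.$$

One more use of the heat equation yields $\|(P_t-I)^2f\|_\infty\le\frac56L'r^3$, which proves (15).

It follows that for every $t>0$,

$$\|(I-P_t)^\ell G\|_\infty\le2^\ell\sqrt{B_M(r)}.\tag{16}$$

To see this, note that each factor $I-P_t$ at most doubles $\|\cdot\|_\infty$. The first term of $B_M$ comes from $\|(I-P_t)G\|_\infty\le Mr$. The second comes from (9) applied to $(I-P_t)^\ell F$, which is bounded by $Lr^p$ and has Hessian bounded by $2^\ell M$. The third comes from (15) with $q=p-1$, applied to each $G_i$.

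*Step 2: Hermite components of high degree.* Let $T(t)$ be the $L^2$ norm of $\sum_{q\ge p}\pi_q^tG$, and let

$$T^*=\sup_{t>0}\ T(t)\big/B_M(\sqrt{dt})^{1/2}.$$

Subtracting a polynomial of degree less than $p$ from $G$ leaves $T$ unchanged. Taylor's theorem therefore gives $T(t)\le\min\{Mr,C_{d,p}Lr^{p-1}\}$ for some finite $C_{d,p}$. A minimum of two numbers is at most their geometric mean, so $T^*<\infty$.

To remove the dependence on $d$, take $\Lambda=4^{\ell+1}$ and write

$$G=(I-P_{\Lambda t})^\ell G+\sum_{j=1}^\ell(-1)^{j-1}\binom\ell jP_{j\Lambda t}G .$$

By (11) and (16),

$$T(t)\le2^\ell B_M(\sqrt\Lambda\,r)^{1/2}+\sum_{j=1}^\ell\binom\ell j(1+j\Lambda)^{-p/2}\,T((1+j\Lambda)t).$$

Since $B_M(br)\le b^{2p-2}B_M(r)$ for $b\ge1$, we obtain

$$T^*\le2^\ell\Lambda^{(p-1)/2}+2^\ell\Lambda^{-1/2}T^*.$$

The last coefficient equals $1/2$, so $T^*\lesssim1$.

*Step 3: The estimator.* Write the noiseless part of (14) at $\theta$ as $\Phi(u)u$. Then $\nabla\Phi$ is the even part of $\sum_j\gamma_jG(\theta+\sqrt{jt}\,u)$. We bound its Hermite components, all of which have even degree.

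Because $\sum_j\gamma_jz^j=1-(1-z)^p$, the mean of $\nabla\Phi$ is $G(\theta)-(I-P_t)^pG(\theta)$. By (16), its distance from $G(\theta)$ is $\lesssim\sqrt{B_M(r)}$.

For $1\le i<\ell$, formula (11) shows that the component of degree $2i$ is

$$\sum_j\gamma_j\pi_{2i}^{jt}G=\pi_{2i}^t\Big(\sum_j\gamma_jj^iP_t^{\,j-1}G\Big).$$

The polynomial $\sum_j\gamma_jj^iz^{j-1}=-z^{-1}(z\partial_z)^i(1-z)^p$ is divisible by $(1-z)^{p-i}$, and $p-i\ge\ell$. The quotient by $(1-z)^\ell$ has coefficients depending only on $p$ and $i$. By (16), this component also has norm $\lesssim\sqrt{B_M(r)}$.

The remaining components have degree at least $2\ell\ge p$. By Step 2, their sum has norm at most $\sum_j|\gamma_j|T(jt)\lesssim\sqrt{B_M(r)}$.

Thus $E\|\nabla\Phi-G(\theta)\|^2\lesssim B_M(r)$, and Lemma 3 applies. The measurement noise adds at most $4^p\sigma^2d^2/r^2$ to the second moment. □

### 4.4. Observations

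For $p=3$, Theorems 1 and 2 have the following consequences.

(i) Fix all constants other than $n$ and $d$. SPSA has worst-case error of order (1), whereas the best coordinate method has error of order $\min\{1,d^{5/3}n^{-2/3}\}$. For $d^{5/2}\le n\le d^7$, the latter is larger by a factor of order $(d^7/n)^{1/15}$. *Outside the range $n=O(d^2)$, where every algorithm has error of constant order, KW is rate-optimal if and only if $n$ is at least of order $d^7$.*

(ii) Now fix only $\kappa$, and ask for root mean squared error $\zeta$, where $\zeta/R$ is below a small constant. Let $s=L\zeta/m$. Inverting the two rates shows that the number of measurements needed is of order

$$\frac{\sigma^2d^2}{m^2\zeta^4}\min\{1,\ s^{2/3},\ \sqrt d\,s\}\quad\text{for SPSA},\qquad\frac{\sigma^2d^2}{m^2\zeta^4}\min\{d,\ \sqrt d\,s\}\quad\text{for KW},$$

whenever these exceed the start-up cost $d\log(R/\zeta)$. The first count is optimal among all algorithms, and the second among all coordinate methods. Their ratio does not involve $\sigma$:

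| Range of $s=L\zeta/m$ | Order of the saving from randomization |
|---|---|
| $s\ge\sqrt d$ | $d$ |
| $1\le s\le\sqrt d$ | $\sqrt d\,s$ |
| $d^{-3/2}\le s\le1$ | $\sqrt d\,s^{1/3}$ |
| $s\le d^{-3/2}$ | $1$ |

The $d$-fold saving associated with Spall (1992) and the absence of a saving reported by Hu and Fu (2024) are the two ends of this table.

(iii) In the proof of Proposition 1, only Step 1 uses mixed third derivatives. Suppose that only the $d$ pure derivatives $\partial_i^3F$ are bounded by $L$, which is all that KW requires. SPSA, tuned accordingly, still attains the first two terms of (2), and KW attains the third. Hence (1) is also the minimax rate on this larger class. In addition, the Gaussian method is rotation invariant, so its guarantee holds if A1 is satisfied in some unknown orthonormal basis.

(iv) The budget need not be known in advance. Take $a_k=2/[m(k_0+k)]$ and $c_k=r_M(k)/\sqrt d$. The appendix shows that for all $K\ge1$,

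$$E\|\theta_{K+1}-\theta^*\|^2\lesssim\Big(\frac{k_0}{k_0+K}\Big)^2R^2+\frac{\Psi_M(K)}{m^2}.\tag{17}$$

With the problem constants fixed, this perturbation-size is of order $d^{-1/10}k^{-1/5}$ for $d^2\le k\le d^7$. The classical decay $k^{-1/6}$ takes over only afterward.

## 5. Conclusions

For strongly convex functions with a bounded Hessian and bounded partial derivatives of any fixed order $p\ge3$, we have determined the minimax error jointly in dimension and budget, with no logarithmic gap. The classical exponent $(p-1)/p$ governs the error only when $n$ is at least of order $d^{(3p-2)/(p-2)}$. Between $d^2$ and that threshold, the exponent is $p/(p+2)$. For $p=3$, the ordinary SPSA estimator is optimal in both ranges, whereas coordinate differences are optimal only beyond the threshold.

The results are worst-case statements. They use the derivative bounds on all of $\mathbb R^d$, and the tuning requires the problem constants. The dependence on the condition number is not fully settled: the upper and lower bounds differ by factors $\kappa$, $\kappa^{2/(p+2)}$, and $1$ in the three terms of (2).

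## Appendix. Proofs of Lemmas 1 and 2 and of (17)

**Proof of Lemma 1.** Let $\mathbb P_\omega$ be the joint law of the algorithm's random seed, queries $q_1,\dots,q_n$, and responses. The chain rule for relative entropy gives

$$\frac1d\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})=\frac1{2d\sigma^2}E_\omega\sum_{k=1}^n\sum_i(\mu_\omega(q_k)-\mu_{\omega^i}(q_k))^2\le\frac18 .$$

By the Pinsker and Jensen inequalities, the total variation distance $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$ is at most $1/4$ on average over $i$.

Estimate $\omega_i$ by the sign of $\hat\theta_i$. The error probabilities of this estimate under $\omega$ and $\omega^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$. For uniformly distributed $\omega$, the expected number of wrong signs is therefore at least $3d/8$. Each wrong sign contributes at least $\tau^2$ to the squared error. □

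**Proof of Lemma 2.** Let $\eta_k=\theta_k-\theta^*$. We have $G(\theta_k)=\bar H\eta_k$, where $\bar H$ is the average Hessian on the segment from $\theta^*$ to $\theta_k$. Hence $\eta_k^TG(\theta_k)\ge m\|\eta_k\|^2$ and $\|G(\theta_k)\|^2\le M\eta_k^TG(\theta_k)$. Projection does not increase the distance to $\theta^*$, and $a_kDM\le1/2$, so

$$
\begin{aligned}
E[\|\eta_{k+1}\|^2|\mathcal F_k]&\le\|\eta_k\|^2-\tfrac32a_k\eta_k^TG(\theta_k)+2a_k\sqrt\beta\,\|\eta_k\|+a_k^2(D\beta+W)\\
&\le(1-ma_k)\|\eta_k\|^2+3a_k\beta/m+a_k^2W .
\end{aligned}\tag{A.1}
$$

The second line uses $2\sqrt\beta\,\|\eta_k\|\le m\|\eta_k\|^2/2+2\beta/m$. Thus $z_k=E\|\eta_k\|^2-3\beta/m^2$ satisfies $z_{k+1}\le(1-ma_k)z_k+a_k^2W$.

The step-size is constant for the first $J=\lfloor K/2\rfloor$ iterations, which gives

$$z_{J+1}\le R^2e^{-2J/k_0}+2W/(m^2k_0).$$

For $k>J$, put $j=k_0+k-J$. Multiplying the recursion by $j(j-1)$ yields

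$$j(j-1)z_{k+1}\le(j-1)(j-2)z_k+4W/m^2 .$$

Summing over $k$ and writing $\bar K=k_0+K-J\ge K/2$, we obtain

$$z_{K+1}\le R^2e^{-2J/k_0}+\frac{2W(k_0-1)+4W(K-J)}{m^2\bar K(\bar K-1)}\le R^2e^{-(K-1)/k_0}+\frac{8W}{m^2K}.\qquad\square$$

**Proof of (17).** At iteration $k$, inequality (A.1) holds with $\beta\lesssim\Psi_M(k)$ and $W\lesssim k\Psi_M(k)$. With $j=k_0+k$ and an absolute constant $C$, it gives

$$j(j-1)E\|\eta_{k+1}\|^2\le(j-1)(j-2)E\|\eta_k\|^2+C(j-1)\Psi_M(k)/m^2.$$

Because $\Psi_M(k)\le(K/k)^{2/3}\Psi_M(K)$ for $k\le K$, we have $\sum_{k\le K}\Psi_M(k)\le3K\Psi_M(K)$. Summing over $k\le K$ and dividing by $(k_0+K)(k_0+K-1)$ proves (17). □

## References

Akhavan A, Pontil M, Tsybakov AB (2020) Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Adv. Neural Inform. Processing Systems* 33.

Akhavan A, Chzhen E, Pontil M, Tsybakov AB (2024) Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *J. Machine Learn. Res.* 25(370):1–50.

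Berahas AS, Cao L, Choromanski K, Scheinberg K (2022) A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22(2):507–560.

Fabian V (1967) Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38(1):191–200.

Hu J, Fu MC (2024) Technical note—On the convergence rate of stochastic approximation for gradient-based stochastic optimization. *Oper. Res.*, https://doi.org/10.1287/opre.2023.0055.

Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23(3):462–466.

Lam H, Li H, Zhang X (2020) Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

Landau E (1913) Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* 13:43–49.

Loginov T, Dvinskikh D, Tupitsa N, Osmanov O, Dorn Y, Gasnikov A (2026) Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

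Marchaud A (1927) Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.* 6:337–425.

Nesterov Y, Spokoiny V (2017) Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17:527–566.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press, New York).

Polyak BT, Tsybakov AB (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26(2):126–133.

Scheinberg K (2022) Finite difference gradient approximation: To randomize or not? *INFORMS J. Comput.* 34(5):2384–2388.

Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. Machine Learn. Res.* 30:3–24.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37(3):332–341.

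Stich SU (2019) Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

Yu Q, Wang Y, Huang B, Lei Q, Lee JD (2024) Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: Minimax sample complexity. *Adv. Neural Inform. Processing Systems* 37.

Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
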